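# Deciding Polynomial Interpolation for Transcendental Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for synthesizing polynomial interpolants accept formulas with exponential and trigonometric functions, but they cannot tell a degree that is too low from a problem that has no solution. We give a complete procedure for the first-order theory of the reals with the exponential function and with sine on bounded intervals. Assuming Schanuel's conjecture, it terminates on every pair of formulas, and it either returns a polynomial interpolant or reports that none exists in any degree. It needs no degree bound, no margin and no boundedness of the sets to be separated. The proof has two parts. We first show, unconditionally, that the absence of an interpolant always has a finite certificate, and that the existence problem is Turing equivalent to deciding rational linear dependence among definable constants. We then show that Schanuel's conjecture makes the latter problem decidable. The same results hold for interpolants that are Boolean combinations of polynomial inequalities.

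## 1 Introduction

An interpolant replaces a complicated formula by a simple consequence that still excludes the bad states, which is what makes interpolation useful in model checking [27]. In nonlinear arithmetic the preferred form is a single polynomial inequality. Two contradictory formulas need not have an interpolant of this form, so a method that raises the degree until it succeeds may run forever. A complete method must solve an *interpolant existence problem* [24].

For polynomial formulas, Dai et al. [9] compute interpolants by semidefinite programming. Gan et al. [16] prove existence for compact sets, Korda et al. [23] bound the degree in the compact case, and Wu et al. [30] treat certain unbounded sets. Acquistapace, Andradas and Broglia [1] proved that polynomial separability of arbitrary semialgebraic sets is decidable.

Much less is known when the formulas contain transcendental functions, as models of hybrid systems often do. Gao and Zufferey [17] extract combinations of linear constraints from $\delta$-decision proofs on bounded domains. The NIL algorithm of Chen et al. [8] learns a polynomial interpolant of prescribed degree and accepts transcendental input, but it is proved complete only for bounded sets with positive margin. Under Schanuel's conjecture, the theorem of Macintyre and Wilkie [26, 25] (see also [4]) settles each fixed degree. To our knowledge, no earlier result decides whether *some* degree works.

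In this paper we decide that question under the same conjecture. The following example shows why number theory has to enter.

**Example 1.** For a constant $c>0$, let $\phi$ be $x\ge1\wedge y\ge 2x^c$ and let $\psi$ be $x\ge1\wedge 0\le y\le x^c$. If $c=a/b$ is rational, then $y^b>x^a$ is an interpolant. If $c$ is irrational, every polynomial eventually has the same sign along $y=x^c$ and $y=2x^c$, so there is none. For $c=e+\pi$ it is not known which case holds.

We prove that questions of this kind are the only difficulty, and we then answer them. From [1] we take the use of Bröcker's theorem on orderings and the idea of lowering the dimension by passing to shadows. The orderings used in [1] come from algebraic geometry, whereas here the only obstruction may be a transcendental arc or an irrational exponent. Our main step replaces an arbitrary obstruction by a finitely described one.

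On the arithmetic side, Schanuel's conjecture is known to give zero tests [28] and independence tests for explicit exp-log expressions [7]. For implicitly defined numbers it determines the algebraic relations [21] and gives non-effective uniformity [22]. We need an algorithm that finds their linear relations. We obtain one by adapting the method of heights used for unlikely intersections [6, 18].

Sect. 2 fixes notation, and Sect. 3 describes the certificates and the algorithm. Sect. 4 states the theorems, whose proofs are in Appx. A. Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Preliminaries

Let $\mathcal R=(\mathbb R,<,+,\cdot,\exp,\sin|_{[0,\pi]})$. Its formulas can express logarithms, real powers, and sines and cosines of bounded arguments. *Definable* means definable in $\mathcal R$ without parameters, unless stated otherwise.

The definable reals form a countable real closed field $\mathbb E$, which is an elementary substructure of $\mathcal R$. The *ideal* of a tuple is the set of polynomials over $\mathbb E$ that vanish at it. We write $Z(\mathfrak p)$ for the real zero set of an ideal $\mathfrak p$.

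### 2.1 Craig Interpolant

Given formulas $\phi(x,y)$ and $\psi(x,z)$ with common variables $x$, let $A,B\subseteq\mathbb R^n$ be defined by $\exists y\,\phi$ and $\exists z\,\psi$.

**Definition 1 (Interpolant).** A *polynomial interpolant* is a formula $p(x)\diamond0$, with $p\in\mathbb R[x]$ and $\diamond\in\{<,>,\le,\ge,=\}$, that is true on $A$ and false on $B$. A *semialgebraic interpolant* is a Boolean combination of polynomial inequalities with the same property.

If an interpolant exists, there is one with coefficients in $\mathbb E$. For polynomial interpolants it suffices to treat the form $p>0$. Indeed, $p=0$ is equivalent to $-p^2\ge0$, and exchanging $\phi$ and $\psi$ exchanges strict and non-strict inequalities.

Let LIN be the following problem: given formulas defining reals $c_1,\dots,c_n$, decide whether these reals are linearly dependent over $\mathbb Q$. A formula that does not define a unique real is read as defining $0$. An oracle for LIN decides the theory of $\mathcal R$, so it makes $\mathbb E$ a computable field. It also computes the rational solutions of linear systems over $\mathbb E$.

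*Schanuel's conjecture* states that $\mathbb Q(u,e^u)$ has transcendence degree at least $N$ whenever $u_1,\dots,u_N\in\mathbb C$ are $\mathbb Q$-linearly independent.

### 2.2 Orderings

Fix an $\aleph_1$-saturated elementary extension $\mathbb S$ of $\mathcal R$. A *limit set* is a set $X=\bigcap_{N\in\mathbb N}X_N(\mathbb S)$, where $(X_N)_{N\ge1}$ is a decreasing family of subsets of $\mathbb R^n$, indexed by a real $N$ and definable with real parameters. A definable set is a limit set with a constant family.

Let $\mathfrak p\subset\mathbb E[x]$ be prime, and let $K$ be the fraction field of $\mathbb E[x]/\mathfrak p$. We view an ordering of $K$ as a sign map $\alpha:K^*\to\{\pm1\}$.

- The ordering $\alpha$ *adheres* to $X$ if there is $a\in X$ with $\operatorname{sign}P(a)=\alpha(P)$ for all $P\in\mathbb E[x]\setminus\mathfrak p$.
- Orderings $\alpha_1,\dots,\alpha_r$ are *balanced* if $\prod_j\alpha_j(f)=1$ for all $f\in K^*$.

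An *instance* $(\mathfrak p;X_1,\dots,X_r)$, with $r\ge1$, is *solvable* if there are balanced orderings $\alpha_j$ with $\alpha_j$ adhering to $X_j$.

## 3 Refuting Interpolants

### 3.1 Certificates

**Charts.** A chart is a tuple of Laurent series defined implicitly by exponential equations. Its data are:

- a finitely generated domain $\mathbb E[w]$, and an extension $\mathbb E[w,\omega]$ by a root of a monic polynomial that is irreducible over $\mathbb E(w)$;
- variables $\tau_1,\dots,\tau_m$, with $m\ge1$, and their roots $\sigma_i=\tau_i^{1/d}$;
- a tuple $\Psi\in\mathbb E[w,\omega][[\sigma,U_1,\dots,U_l]]^l$ with $\Psi(0,0)=0$ and $\det\partial_U\Psi(0,0)$ a unit;
- a tuple $Q\in\mathbb E[w,\omega][\sigma^{\pm1},U]^n$.

We require that $\Psi$, multiplied by some monomial in $\sigma$, be polynomial in $\sigma$, $U$ and exponentials of polynomials in $(\sigma,U)$ without constant term.

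Let $U(\sigma)$ be the formal solution of $\Psi=0$ with $U(0)=0$. The *chart* $\theta$ is the average of $Q(\sigma,U(\sigma))$ over the conjugates of $\omega$ and the choices of the roots $\sigma_i$. Its entries lie in $\mathbb E[w][[\tau]][1/\tau_1\cdots\tau_m]$. Its *kernel* is $\{P\in\mathbb E[x]:P(\theta)=0\}$.

A chart has a definable sum. At a complex point $(w,\omega)$ put $\rho=2+|w|^2$. The finitely many coefficients in the data, and the inverse of the determinant, are at most $\rho^{O(1)}$. The maximum principle and the quantitative implicit function theorem therefore give integers $M',M$ with the following properties on the polydisc $|\tau_i|\le\rho^{-M}$:

- For $|U|\le\rho^{-M'}$ all exponents have modulus at most $1$, and $\Psi=0$ has exactly one solution. This solution is holomorphic in $\sigma$.
- The resulting average $\Theta(w,\tau)$, multiplied by $(\tau_1\cdots\tau_m)^M$, is holomorphic in $\tau$ and bounded by $\rho^M$.

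These properties are first-order, so the oracle finds $M',M$ and a definition of $\Theta$.

**Shadows.** Fix weights $\gamma\in\mathbb R_{>0}^m$ and signs $e\in\{\pm1\}^m$. The *shadow* $\operatorname{Sh}(X,\theta,\gamma,e)$ is a limit set. Its $N$-th member consists of the pairs $(w,\tau_1)$, with $w$ a real point of the variety of $\mathbb E[w]$, for which there are $\tau_2,\dots,\tau_m$ and $a\in X_N$ with

$$0<e_i\tau_i\le\rho^{-M},\qquad \left|\frac{\log|\tau_i|}{\log|\tau_1|}-\frac{\gamma_i}{\gamma_1}\right|\le\frac1N,\qquad |a-\Theta(w,\tau)|\le|\tau_1|^N .$$

**Definition 2 (Certificate).** A *certificate* for $(\mathfrak p;X_1,\dots,X_r)$ is a finite tree built by three rules.

- *Leaf.* The number $r$ is even, and a point $c\in\mathbb R^n$ with ideal $\mathfrak p$ is given that lies in the closure of every $X_{j,N}$.
- *Split.* The indices are partitioned into blocks, and each block has a certificate with the same $\mathfrak p$.
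- *Chart.* A chart $\theta$ with kernel $\mathfrak p$ is given, together with $\mathbb Q$-independent weights $\gamma$ and sign vectors $e^1,\dots,e^r$ with product $(1,\dots,1)$. The instance formed by the ideal of $(w,0)$ and the sets $\operatorname{Sh}(X_j,\theta,\gamma,e^j)$ has a certificate.

A *refutation* of $\langle\phi,\psi\rangle$ is a certificate for an instance $(\mathfrak p;A,\dots,A,B,\dots,B)$ in which $B$ is listed an odd number of times and $A\cap Z(\mathfrak p)\ne\emptyset$.

### 3.2 The Core Algorithm

Apart from its leaf points and weights, a certificate is a finite syntactic object, which we call its *skeleton*. Appx. A.4 shows how to semi-decide, with an oracle for LIN, whether a skeleton can be completed to a refutation. The algorithm alternates this search with a search for interpolants.

> **Algorithm.** For $m=0,1,2,\dots$:
>
> 1. Decide whether some polynomial of degree at most $m$ is positive on $A$ and non-positive on $B$. If so, find one over $\mathbb E$ and return it.
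> 2. Run $m$ steps of the test on each of the first $m$ skeletons. If one succeeds, return "no interpolant".

### 3.3 A Variant

For semialgebraic interpolants, step 1 ranges over Boolean templates of size at most $m$. Step 2 looks for a certificate of some instance $(\mathfrak p;A\cap Z(\mathfrak p),B\cap Z(\mathfrak p))$.

## 4 Soundness, Completeness and Decidability

The first three theorems are unconditional.

**Theorem 1 (Soundness).** *An instance with a certificate is solvable. A pair with a refutation has no interpolant $p>0$.*

**Theorem 2 (Completeness).** *A solvable instance has a certificate. A pair with no interpolant $p>0$ has a refutation.*

These two theorems lead to the exact Turing degree of the existence problem.

**Theorem 3 (Equivalence with LIN).** *With an oracle for LIN, the algorithm and its variant terminate with the correct answer on every input. Conversely, LIN is Turing reducible to the existence problem for polynomial interpolants, and to that for semialgebraic interpolants.*

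The next theorem removes the oracle. In particular, it decides whether a definable real is rational.

**Theorem 4 (Linear relations).** *Schanuel's conjecture implies that LIN is decidable.*

Our main result follows at once.

**Theorem 5 (Decidability of interpolation).** *Assume Schanuel's conjecture. It is decidable whether two formulas of $\mathcal R$ have a polynomial interpolant, and whether they have a semialgebraic interpolant. In both cases an interpolant can be computed when one exists.*

## 5 Examples and Limits

**A leaf.** Take $y>e^x$ and $y<e^x$. All but countably many points $(c,e^c)$ have ideal zero, and each such point is a refutation with $r=2$.

**A transcendental chart.** On $0<x\le1$, take $y\ge e^x+e^{-1/x}$ and $y\le e^x$. The closures meet only at $(0,1)\notin A$, so no single leaf is a refutation. The chart $(\tau,e^\tau)$ has kernel zero. With positive signs, $0$ lies in the closure of every member of both shadows, and this gives a refutation.

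**Four orderings.** The classical pair $x>0\wedge y>0$ and $x<0\vee y<0$ has a semialgebraic interpolant. It has no interpolant $p>0$, as shown by the chart $(\tau_1,\tau_2)$ with weights $(1,\sqrt2)$ and all four sign vectors.

**Unbounded sine.** The restriction on sine cannot be dropped. As observed in [8], $\sin x\ge0.6$ and $\sin x\le0.4$ have no polynomial interpolant. Conjoin to the first formula a Diophantine equation in local variables $y_i$ and the conditions $\sin\pi y_i=0$. An interpolant now exists exactly when the equation has no integer solution, which is undecidable.

## 6 Conclusions

Polynomial interpolation over $\mathcal R$ is decidable under the conjecture that is already used to decide entailment in $\mathcal R$. Without that conjecture, it is exactly as hard as finding rational linear relations among constants. The procedure has not been implemented, and we prove no bound on its running time. A natural next step is to extract candidate charts from the counterexamples of a diverging run of NIL.

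## Appendix A. Proofs of Theorems

### A.1 Known Results

Let $\mathcal R_0$ be $\mathcal R$ with $\exp$ restricted to $[0,1]$. We write $F\langle y\rangle$ for the $\mathcal R_0$-definable closure of $F$ and $y$.

**(F1)** The structures $\mathcal R_0$ and $\mathcal R$ are o-minimal and model complete [11, 14, 29]. The structure $\mathcal R$ eliminates quantifiers once $\log$ and the definable functions of $\mathcal R_0$ are added [15, Thm. B]. Suppose $F\supseteq\mathbb R$ is $\mathcal R_0$-definably closed and does not meet the archimedean class of $y>0$. Then every nonzero element of $F\langle y\rangle$ is $fy^q(1+\epsilon)$, with $f\in F$, $q\in\mathbb Q$ and $\epsilon$ infinitesimal [13].

**(F2)** We may take for $\mathbb S$ the surreal numbers of countable length [12]. They are the real Hahn series with countable support over a group of monomials. The monomials are the exponentials of the purely infinite series, and restricted analytic functions act by Taylor expansion.

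**(F3)** *Bröcker* [2, Thm. IV.7.12]; see also [1]. Let $K$ be finitely generated over a real closed field. There is $r_0$ such that, if no element of $K$ separates two disjoint clopen sets of orderings, then none separates some pair of subsets with at most $r_0$ elements in total.

**(F4)** *Ax* [3]. In a field of characteristic zero with derivations $\partial_j$ and constants $C$, let $\partial_jz_i=\partial_jy_i/y_i$ for $i\le n$. Suppose the $z_i$ are $\mathbb Q$-independent modulo $C$. Then $\operatorname{trdeg}_CC(z,y)\ge n+\operatorname{rank}(\partial_jz_i)$.

**(F5)** *Delsinne* [10]. Let $h$ be the Weil height. For multiplicatively independent algebraic numbers $z_1,\dots,z_r$ and rational $\varepsilon>0$,
$$\textstyle\prod_i h(z_i)\ge c(r,\varepsilon)\,[\mathbb Q^{\rm ab}(z):\mathbb Q^{\rm ab}]^{-1-\varepsilon},$$
where $c(r,\varepsilon)>0$ is computable.

A *graded field* is an $\mathbb R$-graded commutative $\mathbb Q$-algebra $G$ whose nonzero homogeneous elements, called *terms*, are invertible. Let $H(G)$ be the field of sums of terms with well-ordered set of degrees, and let $v$ be its valuation. A real-valued field $F$ of residue characteristic zero has the graded field of leading terms $\operatorname{gr}F=\bigoplus_\gamma\{v\ge\gamma\}/\{v>\gamma\}$.

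**(F6)** *Kaplansky* [19]. If $\operatorname{gr}F\subseteq G$, every embedding of a subfield of $F$ into $H(G)$ that preserves leading terms extends to such an embedding of $F$.

This form follows by the usual steps. After henselizing, adjoin lifts of the missing terms, freely if they are transcendental and by Hensel's lemma otherwise. The remaining extension is immediate, and is embedded by taking pseudo-limits.

Finally, Cauchy's estimates for a chart transfer to $\mathbb S$ and give the following.

**(C)** Suppose the ratios $\log|\tau_i|/\log|\tau_1|$ are infinitely close to positive reals, and $|\tau_1|<\rho^{-N}$ for all $N\in\mathbb N$. Then long enough partial sums of $\theta(w,\tau)$ approximate $\Theta(w,\tau)$ to within any prescribed power of $|\tau_1|$.

### A.2 Proof of Theorem 1

We use induction on the certificate. At a leaf, $c$ defines an ordering of $K$. By saturation each $X_j$ has a point infinitely close to $c$, so this ordering adheres to $X_j$. An even number of copies of it is balanced. At a split, a union of balanced families is balanced.

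At a chart, let $\beta_j$ be balanced orderings of $\mathbb E(w)$ that adhere to the shadows. For $P\notin\mathfrak p$, let $c\tau^\lambda$ be the term of $P(\theta)$ of least weight $\gamma\cdot\lambda$. Put $\alpha_j(P)=\beta_j(c)(e^j)^\lambda$. These are balanced orderings of $K$.

Adherence and saturation give $w^*$, $\tau$ and $a\in X_j$ that satisfy the shadow conditions for all $N$. Since $\beta_j$ adheres at the tuple $(w,0)$, the point $w^*$ realizes $\beta_j$, and $|\tau_1|$ is below every positive element of $\mathbb E(w^*)$. The same then holds for every monomial in $\tau$ of positive weight. By (C), $P(a)=c(w^*)\tau^\lambda(1+\epsilon)$ with $\epsilon$ infinitesimal. So $\alpha_j$ adheres to $X_j$.

Now suppose a pair has both a refutation and an interpolant $p>0$ over $\mathbb E$. Since $A$ meets $Z(\mathfrak p)$, we have $p\notin\mathfrak p$. Orderings adherent to $A$ give $p$ the sign $+1$, and those adherent to $B$ give it $-1$. The product of these signs is $-1$, which contradicts balance. ∎

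### A.3 Proof of Theorem 2

We first turn the absence of an interpolant into a solvable instance.

**Lemma 1.** *If there is no interpolant $p>0$, then some instance of the form required for a refutation is solvable.*

*Proof.* Let $\mathcal C$ be the cone of polynomials over $\mathbb E$ that are $\ge0$ on $A$ and $\le0$ on $B$. Let $J$ be the ideal it generates, and let $p_0$ be the sum of finitely many members of $\mathcal C$ that generate $J$.

Let $\hat A,\hat B$ be the closures of $A,B$ in the real spectrum of $\mathbb E[x]$. By saturation, they consist of the adherent orderings. On $\hat A\cup\hat B$, the polynomial $p_0$ vanishes only where $J$ does. Since $p_0>0$ is not an interpolant, some minimal prime $\mathfrak p$ of $J$ vanishes at a point of $A$. Let $\hat A_{\mathfrak p},\hat B_{\mathfrak p}$ be the parts with support $\mathfrak p$.

Suppose a polynomial $f\notin\mathfrak p$ is positive on $\hat A_{\mathfrak p}$ and negative on $\hat B_{\mathfrak p}$. Consider the closed set
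$$W=(\hat A\cap\{f\le0\})\cup(\hat B\cap\{f\ge0\}).$$
The support of a point of $W\cap\{p_0=0\}$ contains $J$ and differs from $\mathfrak p$, so it is not contained in $\mathfrak p$. By compactness in the constructible topology, some $g\notin\mathfrak p$ vanishes on $W\cap\{p_0=0\}$. By compactness again, this stays true when $W$ is enlarged to a suitable closed semialgebraic set.

Łojasiewicz's inequality [5, §2.6] now gives $g^{2m}\le q|p_0|$ on $W$, for some $m$ and some positive polynomial $q$. Then $fg^{2m}+(1+f^2)qp_0$ lies in $\mathcal C$ but not in $\mathfrak p$, a contradiction.

So $\hat A_{\mathfrak p}$ and $\hat B_{\mathfrak p}$ cannot be separated. If they meet, take a common ordering twice. Otherwise apply (F3) to disjoint clopen neighbourhoods of them. Separating finitely many orderings is a linear system over $\mathbb F_2$. Its inconsistency gives a balanced tuple of length at most $r_0$, with an odd number of entries on the side of $B$. Balanced tuples form a closed set, so shrinking the neighbourhoods and using compactness gives such a tuple in $\hat A_{\mathfrak p}$ and $\hat B_{\mathfrak p}$. ∎

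A *system* over a graded field is a finite conjunction of polynomial equations and of conditions "$v(z)>0$ and $z'=f(z)$", where $f\in\{\exp,\sin,\cos\}$ is evaluated by its Taylor series. A field embedding that preserves $v$ is continuous, so it preserves these conditions.

Let $t\in\mathbb S$ be an infinitesimal monomial. Let $C_t$ consist of the series whose monomials lie between $t^\varepsilon$ and $t^{-\varepsilon}$ for all real $\varepsilon>0$. Put $H_t=C_t((t^{\mathbb R}))\subset\mathbb S$, with its $t$-adic valuation. Both fields are elementary substructures for $\mathcal R_0$ [13]. By (F2), the logarithm of a monomial of $H_t$ lies in $C_t$.

Deleting the monomials that are below all powers of $t$ is a ring homomorphism $\flat$ from $\{a:|a|<t^{-N}\text{ for some }N\in\mathbb N\}$ onto $H_t$. Call $b$ *close* to $X$ if some $a\in X$ has $|a-b|\le t^N$ for all $N\in\mathbb N$.

The next lemma removes the unrestricted exponential. It uses the embedding argument of [13].

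**Lemma 2.** *Let $b\in H_t^n$ be close to a limit set $X$. There are a tuple $p$ of terms of $C_t[t^{\mathbb R}]$, including $t$, and a system $\Sigma(p,x,z)$ with integer coefficients such that the set*
$$\{x\in H_t^n:\Sigma(p,x,z)\text{ has a solution }z\text{ in }H_t\}$$
*contains $b$ and consists of points close to $X$.*

*Proof.* By saturation there is an infinite $N_0$, which we may decrease so that it lies in $C_t$, such that
$$b\in Y=\{x:\exists a\in X_{N_0}\ |a-x|\le t^{N_0}\}.$$
All points of $Y$ are close to $X$, and $Y$ is definable over $M=C_t\langle t^{\mathbb R}\rangle$. We claim that the $\mathcal R_0$-type of $b$ over $M$ determines its $\mathcal R$-type over $M$.

Let $\eta$ be an $\mathcal R_0$-elementary map over $M$ from $F=M\langle b\rangle\subseteq H_t$ into an elementary extension of $\mathbb S$. A positive element of $F$ is a real, times a monomial of $H_t$, times $1+\epsilon$. The first two factors and their logarithms lie in $M$. So $F$ is closed under $\log$, and $\eta$ commutes with $\log$.

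Suppose $u\in F$ and $e^u\notin F$. Then $F$ misses the archimedean class of $e^u$, since otherwise $u-\log f$ would be bounded for some $f\in F$ and $e^u$ would lie in $F$. The cut of $e^u$ is found by comparing $u$ with logarithms of elements of $F$. So $\eta$ extends to $F\langle e^u\rangle$ by $e^u\mapsto e^{\eta u}$. By (F1), this field is again closed under $\log$, and $\eta$ commutes with $\log$. Iterating reaches a field closed under $\exp$, and quantifier elimination proves the claim.

By compactness, some subset of $Y$ containing $b$ is $\mathcal R_0$-definable over $C_t\cup t^{\mathbb R}$. Take an existential definition of it, with witnesses for $b$ in $H_t$, and select a disjunct that they satisfy. Write the inequalities as equations, using extra unknowns. Write each argument of the restricted exponential or sine as $u_0+z$, with $u_0\in C_t$ and $v(z)>0$. The addition formulas then give $\Sigma$. ∎

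We next replace solutions of systems by finitely described ones, in the spirit of Artin approximation. Let $\Omega=\mathbb C((t^{\mathbb R}))$. For finite $Y\subset\Omega$, let $R_Y=\mathbb C[t^{\mathbb R}][Y]$. Let $\mathcal E(Y)$ be the set of elements $t^\gamma z_1$, where $z\in\Omega^l$ has positive valuation and is a *nonsingular zero* of some $F\in R_Y[Z,e^Z]^l$. This means that $F(z)=0$ and $\det\partial_ZF(z)\ne0$.

Concatenating equations shows that $\mathcal E(Y)$ is a ring containing $R_Y$. It also shows that $\mathcal E(Y\cup\{y\})=\mathcal E(Y)$ when $y\in\mathcal E(Y)$.

**Lemma 3 (Approximation).** *Let $\mathbb E\subseteq G\subseteq G_j\subseteq\mathbb C[t^{\mathbb R}]$, for $j\le r$, be graded fields with countable degree-zero parts, and let $G$ have uncountably many degrees. Let $\xi\in H(G)^n$. For each $j$, let $(\xi,z^j)$ solve a system over $G_j$, with $z^j$ in $H(G_j)$. Then the same systems have solutions $(\xi',z'^j)$ with the same properties, where $\xi'\in\mathcal E(\emptyset)^n$ and $\xi'$ has the same ideal as $\xi$.*

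*Proof.* *Step 1: density.* The closure $\overline R_Y$ of $R_Y$ in $\Omega$ is a field, by the geometric series. It is complete, with residue field $\mathbb C$ and value group $\mathbb R$, so it is algebraically closed.

It contains $\mathcal E(Y)$. Indeed, evaluation at a nonsingular zero $z$ is defined on a Tate algebra in $l$ variables over $\overline R_Y$. Its kernel has height $l$ by the Jacobian criterion, so $z\in\overline R_Y^{\,l}$ by the Nullstellensatz.

*Step 2: discs.* Fix $y\in\Omega\setminus\mathcal E(Y)$. A *disc* is a set $\{y'\in\Omega:v(y'-b)\ge\delta\}$ that contains $y$ and has $b\in R_Y$. An *analytic function* on it is a uniform limit of polynomials over $R_Y$. By Weierstrass preparation, a nonzero analytic function has finitely many zeros, each of finite order.

If $g$ is analytic and $g(y)\ne0$, then on a smaller disc $g$ is invertible with constant valuation. It suffices to see this for polynomials, hence for $y'-b$ with $b\in\overline R_Y\setminus\{y\}$. For this function, add to $b$ the leading term of $y-b$, approximate the result in $R_Y$, and take $\delta$ slightly above $v(y-b)$.

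*Step 3: germs.* Consider the germs, along shrinking discs, of functions $t^\gamma z_1(y')$. Here $z(y')$ is an analytic family of nonsingular zeros, of positive valuation, of some $F\in R_Y[y'][Z,e^Z]^l$. These germs form a ring $\mathcal A$. It is closed under $\exp$, and hence under $\sin$ and $\cos$, of germs of positive valuation. We claim that evaluation at $y$ is a bijection $\mathcal A\to\mathcal E(Y\cup\{y\})$.

For surjectivity, use Step 1 to approximate a nonsingular zero by polynomials in $y$ over $R_Y$, closely enough for Hensel's lemma to apply. By Step 2, the finitely many inequalities required persist on a disc. Newton's iteration then converges uniformly there.

For injectivity, suppose a nonzero germ vanishes at $y$. Then it, or one of its derivatives, has a simple zero at $y$. By implicit differentiation, that function is $Q(y',z,e^z)$ divided by a power of $\det\partial_ZF$, for a polynomial $Q$ over $R_Y$. So $(y,z(y))$ is a nonsingular zero of $(F,Q)$. Rescaling the first unknown by a power of $t$ gives $y\in\mathcal E(Y)$, a contradiction.

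Consequently, if a tuple in $\mathcal E(Y\cup\{y\})$ solves a system over $\mathbb C[t^{\mathbb R}]$, its tuple of germs solves that system at every point of some disc.

*Step 4: rationality.* Let $G'\subseteq G''$ be among $G,G_1,\dots,G_r$, and suppose $Y\cup\{y\}\subset H(G')$.

First, every disc contains uncountably many points of $G'[Y]$. Choose a graded $G'$-linear projection $\pi:\mathbb C[t^{\mathbb R}]\to G'$ and apply it termwise. The resulting map is $H(G')$-linear, does not decrease $v$, and sends $R_Y$ into $G'[Y]$. Thus $v(y-\pi b)\ge v(y-b)$. We may add to $\pi b$ any term of $G'$ of large degree.

Second, let $g\in\mathcal A$ with $g(y)\in H(G'')$. We show that $g$ maps points of $H(G')$ into $H(G'')$. The graded automorphisms of $\mathbb C[t^{\mathbb R}]$ over $G''$ have fixed ring $G''$. Indeed, a term whose degree does not occur in $G''$ is moved by a character of $\mathbb R$ trivial on the degrees of $G''$. Any other term outside $G''$ is moved by an automorphism of $\mathbb C$, which extends over $G''$ because $\mathbb C^*$ is divisible.

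These automorphisms fix $Y$ and $y$ and preserve every disc, so they act on $\mathcal A$. They fix $g(y)$, hence they fix $g$ by Step 3. They therefore fix $g(y')$ for $y'\in H(G')$.

*Step 5: elimination.* Suppose a solution lies in $\mathcal E(Y\cup\{y\})$, with $Y\cup\{y\}\subset H(G')$. If $y\in\mathcal E(Y)$, it already lies in $\mathcal E(Y)$. Otherwise, evaluate its germs at a point of $G'[Y]$. This gives a solution in $\mathcal E(Y)$. Coordinates in $R_Y$ are unchanged, and coordinates in $H(G'')$ stay in $H(G'')$.

For each $j$, start from the set of coordinates of $(\xi,z^j)$. Remove those not in $\xi$, one at a time, with $G'=G_j$. We may then assume that every $z^j$ lies in $\mathcal E(\xi)$.

Now treat all the systems together, along with the equations in the ideal of $\xi$. Remove the coordinates of $\xi$ from the generating set, with $G'=G$. At each step, avoid the zeros of the germs of the polynomials outside that ideal. There are only countably many such zeros, so the ideal is preserved. ∎

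**Lemma 4.** *Let $\mathbb E\subseteq G\subseteq\mathbb C[t^{\mathbb R}]$ be a graded field whose group of degrees $\Gamma$ spans $\mathbb R$ over $\mathbb Q$. Every $\xi\in H(G)^n\cap\mathcal E(\emptyset)^n$ equals $\theta(w,\tau)$ for a chart $\theta$, a tuple $w$ of degree zero in $G$, and terms $\tau_i\in G$ of positive, $\mathbb Q$-independent degrees.*

*Proof.* Up to powers of $t$, the entries of $\xi$ are coordinates of one nonsingular zero $z$ of some $F$. Scale $F$ so that its coefficients have positive valuation. Put $\delta=v(\det\partial_ZF(z))$, and choose $p\in\mathbb C[t^{\mathbb R}]^l$ with $v(z-p)>2\delta$.

The exponents in these data generate a finitely generated group $\Lambda$. By Newton's iteration $z$ has support in $\Lambda$, so $\xi$ has support in $\Lambda_0=\Lambda\cap\Gamma$. Choose $d$ with $d\Lambda\subseteq\Lambda_0$.

By Perron's lemma [31], $\Lambda_0$ has a basis of positive elements in which finitely many prescribed positive elements have non-negative coordinates. Take terms $\tau_i\in G$ whose degrees form such a basis, and take $d$-th roots $\sigma_i$ of them. We can arrange that $p$ and the coefficients of $F$ lie in $(\sigma)\mathbb C[\sigma]$, and that, in $\mathbb C[[\sigma]]$,
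$$\det\partial_ZF(p)=\sigma^\nu\cdot\text{unit},\qquad F(p)\in\sigma^{2\nu}\cdot(\sigma).$$
These are finitely many positivity conditions. Indeed, once the exponentials are expanded to high order, the remainders lie in an ideal generated by finitely many terms of degree above $2\delta$.

Put $\Psi=\sigma^{-2\nu}\operatorname{adj}(\partial_ZF(p))\,F(p+\sigma^\nu U)$. This has the form required of a chart, and $z=p+\sigma^\nu U(\sigma)$ by uniqueness in Hensel's lemma. So $\xi=Q(\sigma,U(\sigma))$, with all the data defined over a finitely generated $\mathbb E$-algebra $R\subset\mathbb C$ that contains the inverse of $\det\partial_U\Psi(0,0)$.

Let $\kappa$ be the intersection of $\operatorname{Frac}R$ with the degree-zero part of $G$. It is finitely generated over $\mathbb E$, and $\xi$ is a Laurent series in $\tau$ over $\kappa$. Apply a $\kappa$-homomorphism from $\kappa[R]$ to a finite extension $\kappa(\omega)$. Choose generators $w$ of $\kappa$ so that the new data are defined over $\mathbb E[w,\omega]$. Neither this specialization nor averaging changes $\xi$. ∎

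*Proof of Theorem 2.* By Lemma 1, it suffices to certify a solvable instance. We use induction on $\operatorname{trdeg}_{\mathbb E}K$. Let $\alpha_1,\dots,\alpha_r$ be a solution.

*Splitting.* Each $\alpha_j$ is archimedean or has a coarsest nontrivial convex valuation, which has rank one. In both cases it determines an absolute value of $K$ for which signs are locally constant. Group the indices by equivalence of these absolute values.

Each block is balanced. To see this, use weak approximation to replace $f\in K^*$ by an element near $f$ for that block and near $1$ for the others. So we may assume there is one block.

If the block is archimedean, its orderings coincide and come from a real point $c$ with ideal $\mathfrak p$. Taking $f=-1$ shows that $r$ is even. Adherence shows that each $X_{j,N}$ meets every rational open box around $c$. We obtain a leaf.

Otherwise all $\alpha_j$ share a valuation $v:K^*\to\mathbb R$. Normalize it so that $v(s)=1$ for some square $s\in K$.

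*Local equations.* Let $a\in X_j$ witness adherence. Let $S$ be an $\mathbb E$-semialgebraic set on which $s>0$ and whose definition holds of $x$ in the real closure of $(K,\alpha_j)$. The points at distance less than $s(b)^N$ from some $b\in S$ form an open semialgebraic set. It is a finite union of sets given by strict inequalities [5, Thm. 2.7.2], so it contains $a$.

By saturation, there is an order embedding $\iota:(K,\alpha_j)\to\mathbb S$ over $\mathbb E$ with $|a-\iota x|<(\iota s)^N$ for all $N$. Let $t_j$ be the leading monomial of $\iota s$. Then $\iota_j=\flat\circ\iota$ embeds $K$ in $H_{t_j}$, it induces $\alpha_j$ and $v$, and $\iota_jx$ is close to $X_j$.

Lemma 2 gives $\Sigma_j$, $p^j$ and a solution $z^j$. Put $F_j=\iota_jK(p^j,z^j)$. Let $G_j\subset C_{t_j}[t_j^{\mathbb R}]$ be the graded field generated by $\operatorname{gr}F_j$ and $t_j^{\mathbb R}$. We order $H(G_j)$ by the sign of the leading term.

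*A common field.* Let $\Lambda$ be a complement of $\mathbb Q\,v(K^*)$ in the $\mathbb Q$-space $\mathbb R$, and put $G=(\operatorname{gr}K)[t^\Lambda]$. Embed $G$ in $G_j$ by $\iota_j$ and $t^\lambda\mapsto t_j^\lambda$. Since the $\alpha_j$ are balanced,

$$\text{the signs of a term of }G\text{ in }G_1,\dots,G_r\text{ have product }1.\tag{1}$$

The degree-zero parts are countable and $\mathbb C^*$ is divisible. So the $G_j$ embed in $\mathbb C[t^{\mathbb R}]$ by graded maps that agree on $G$.

By (F6), embed $K$ in $H(G)$ over $\mathbb E$, preserving leading terms, and let $\xi$ be the image of $x$. By (F6) again, extend this to $F_j\to H(G_j)$. The extension may move $p^j$, so we treat the parameters as unknowns $p$. Let $\Sigma_j^+$ be the system over $G_j$ which says that:

- $\Sigma_j(p,x,z)$ holds;
- $p$ satisfies the equations in the ideal of $p^j$;
- $p_i=p^j_i\exp(u_i)$ with $v(u_i)>0$.

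The image of $(p^j,\iota_jx,z^j)$ gives a solution of $\Sigma_j^+$ with $x=\xi$. Lemmas 3 and 4 now give solutions $(p'^j,\xi',z'^j)$ in $H(G_j)$ with a common $\xi'=\theta(w,\tau)$, where $\theta$ is a chart with kernel $\mathfrak p$.

Put $\gamma=v(\tau)$. Let $e^j$ be the signs of $\tau$ in $G_j$, and let $\beta_j$ be the ordering of $\mathbb E(w)$ induced by $G_j$. By (1), the $e^j$ have product $(1,\dots,1)$ and the $\beta_j$ are balanced.

*Back to $X_j$.* The map $p'^j\mapsto p^j$ defines an isomorphism $\mathbb E(p'^j)\to\mathbb E(p^j)$ that preserves leading terms. To see this, split a polynomial into homogeneous parts for the weights $v(p^j_i)$. A part that vanishes at $p^j$ vanishes at $p'^j$, and the lowest remaining part gives the leading term at both.

By saturation, this isomorphism extends to an order embedding of $\mathbb E(p'^j,\xi',z'^j,w,\tau)$ in $\mathbb S$. Since $p^j$ includes $t_j$, composing with $\flat$ gives an embedding in $H_{t_j}$ that preserves order and valuation. Let $b,w^*,\tau^*$ be the images of $\xi',w,\tau$.

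The system $\Sigma_j(p^j,b,z)$ has a solution in $H_{t_j}$, so $b$ is close to $X_j$. By continuity, $b$ is the $t_j$-adic sum of $\theta(w^*,\tau^*)$. By (C), the point $(w^*,\tau_1^*)$ therefore lies in $\operatorname{Sh}(X_j,\theta,\gamma,e^j)$. As $\tau_1^*$ is infinitesimal over $\mathbb E(w^*)$, this point shows that $\beta_j$ adheres to the shadow.

The instance of shadows is thus solvable. The field $\mathbb E(w)$ lies in the residue field of $v$, so its transcendence degree is smaller than that of $K$. The induction hypothesis completes the certificate. ∎

### A.4 Proof of Theorem 3

The conditions in a certificate that are not first-order all concern ideals of points. The following lemma handles them.

**Lemma 5.** *With an oracle for LIN, it is semi-decidable whether a definable set $S$ has a point with a given prime ideal $\mathfrak p$.*

*Proof.* For $u\in\mathbb R^a\times(i\mathbb R)^{N-a}$, put $E(u)=(u,e^u)$. The image of $E$ is an $N$-dimensional submanifold of a real algebraic group of dimension $2N$. We search for:

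- an irreducible $\mathbb E$-subvariety $V$ of such a group;
- a regular map $f$ over $\mathbb E$ such that $\mathfrak p$ is the ideal of $f(V)$;
- a bounded rational open box $I$ with $f(V\cap E(I))\subseteq S$;
- a definable path in $V\cap E(I)$ along which $V$ is smooth and transversal to $E(I)$;
- finitely many definable points of the path on which no nonzero rational linear form in $u$ is constant.

The oracle checks all these conditions.

Suppose the search succeeds. The path lies in a connected analytic manifold in $V\cap E(I)$ of dimension $\dim V-N$. By (F4), this manifold is Zariski dense in $V$. As $\mathbb E$ is countable, Baire's theorem gives a point of it that is generic in $V$ over $\mathbb E$. Its image lies in $S$ and has ideal $\mathfrak p$.

Conversely, let $c\in S$ have ideal $\mathfrak p$. By model completeness, $c=f(E(u))$, where $E(u)$ satisfies polynomial equations that force $f(E(u))\in S$. By the addition formulas, we may take the $u_i$ to be $\mathbb Q$-independent modulo $\mathbb E+i\mathbb E$.

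Let $V$ be the Zariski closure of $E(u)$ over $\mathbb E$. Near its generic point $E(u)$, the variety $V$ is smooth and the algebraic forms $du_i-dy_i/y_i$ have constant rank $\ell\le N$. For a small box $I$, the component of $V\cap E(I)$ through $E(u)$ is thus a definable manifold of dimension $\dim V-\ell$.

A rational linear form that is constant on this manifold has a definable value, so the form is zero. By (F4), $\dim V\ge N+\dim V-\ell$. Hence $\ell=N$, which is transversality. Definable points are dense in the manifold, so the required points and path exist. ∎

Now fix a skeleton. Its well-formedness is checked by computations over $\mathbb E$ and by first-order sentences.

At each chart, we check that all values of $\Theta$ at real arguments lie in $Z(\mathfrak p)$. Using Lemma 5, we also check that one of them has ideal $\mathfrak p$. If the subtree is a certificate, $\mathbb E(w)$ has an ordering, so its variety has real generic points. By Baire's theorem, the two checks then hold exactly when the kernel is $\mathfrak p$.

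The closure conditions at the leaves define a set $S$ of tuples, each consisting of all the leaf points and all the weights. We use Lemma 5 to enumerate the ideals $\mathfrak q$ of points of $S$. From $\mathfrak q$, elimination computes the ideal of each leaf point. The oracle decides whether $\mathfrak q$ contains a nonzero rational linear form in one of the weight vectors.

Hence the existence of a certificate with the given skeleton is semi-decidable. Theorems 1 and 2 give termination and correctness of the algorithm.

For the variant, compactness shows that no semialgebraic interpolant exists exactly when some $a\in A(\mathbb S)$ and $b\in B(\mathbb S)$ give the same sign to every polynomial over $\mathbb E$. Two orderings are balanced exactly when they are equal. So this happens exactly when some instance $(\mathfrak p;A\cap Z(\mathfrak p),B\cap Z(\mathfrak p))$ is solvable.

For the converse, take definable reals $c_1,\dots,c_n$. Let $\phi$ be $\bigwedge_l x_l=e^{c_lx_0}$, and let $\psi_i$ be the same formula with $x_i=2e^{c_ix_0}$ in place of the $i$-th equation.

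If $k\cdot c=0$ with $k\in\mathbb Z^n$ and $k_i\ne0$, the monomial $x^k$ equals $1$ on $\phi$ and $2^{k_i}$ on $\psi_i$. Clearing denominators gives a polynomial interpolant. If the $c_l$ are independent, distinct monomials in $x_0,\dots,x_n$ have distinct growth rates. Every polynomial then eventually has the same sign on both curves, and no pair $\langle\phi,\psi_i\rangle$ has a semialgebraic interpolant. ∎

### A.5 Proof of Theorem 4

Assume Schanuel's conjecture. The theory of $\mathcal R$ is then decidable [26, 25].

Write $\mathbb T=(\mathbb C^*)^N$. Tangent vectors to $\mathbb C^N\times\mathbb T$ are written $(a,b)$ in the coordinates $(du,dy/y)$. A variety $V$ of dimension $N$ is *transversal* at a smooth point $P$ if $(a,b)\mapsto a-b$ is bijective on $T_PV$. For a subspace $L\subseteq\mathbb C^N$ defined over $\mathbb Q$, let $e^L$ be the corresponding subtorus.

The first lemma is a known uniform version of Ax's theorem [32, 20]. We recall why it is effective.

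**Lemma 6.** *From $N$ and $\Delta$ one can compute a finite set $\mathcal H$ of subtori with the following property. Let $X\subseteq\mathbb C^N\times\mathbb T$ be irreducible of degree at most $\Delta$, let $T$ be a subtorus, and let $W\subseteq X\cap(\mathbb C^N\times T)$ be irreducible. Then there are $H\in\mathcal H$, a coset $cH$ and an irreducible $W_1$ with*
$$W\subseteq W_1\subseteq X\cap(\mathbb C^N\times cH),\qquad \dim W_1\ge\dim W+\dim H-\dim(H\cap T).$$

*Proof.* Try $H=\mathbb T$ and $W_1=X$. Suppose the inequality fails. On a small smooth piece of $W$, the functions $(u,y,\log y)$ have rank $\dim W$. They lie on the product of $X$ with an affine space of dimension $\dim T$, and this product has dimension less than $N+\dim W$. Adjoining $u$ raises the transcendence degree at least as much as the rank. So by (F4), some $y^k$ with $k\ne0$ is constant on $W$.

The hypothesis just used is a first-order statement about fields with derivations, depending only on $N$ and $\Delta$. Compactness bounds $k$, and enumerating proofs finds a bound. Restrict to the resulting coset, bound the new degree by Bézout's theorem, and repeat at most $N$ times. ∎

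The second lemma is a local form of the bounded height theorem [18], which we prove directly. Put $h(y)=\sum_ih(y_i)$.

**Lemma 7.** *Let $V$ be irreducible over $\mathbb Q$ and transversal at a definable point $P$, at which the projection to $\mathbb C^N$ has its generic rank. Put $\Lambda=\{a\in\mathbb R^N:(a,0)\in T_PV\}$. One can compute a constant $C$ and a Laurent polynomial $g$ over $\mathbb Q$, nonzero on $V$, such that*
$$h(y')\le C\log(2+|u'|)$$
*whenever $(u',y')\in V$, $u'\in\mathbb Z^N$, $g(u',y')\ne0$, and $y'$ is an algebraic point of a subtorus $e^L$ with $L\cap\mathbb R^N\subseteq\Lambda$.*

*Proof.* Let $f$ be the dimension of the fibre of $V\to\mathbb C^N$ at $P$. Put
$$\mathcal K=\{k\in\mathbb Z^N:|k\cdot a|\le\|a\|_1\text{ for all }a\in\Lambda\}.$$
We first find many independent monomials $y^k$ with $k\in\mathcal K$.

By transversality, the tangent space of the fibre meets $\Lambda\otimes\mathbb C$ trivially. So there are real linear forms $A_1,\dots,A_f$, vanishing on $\Lambda$, such that the functions $A_i\log y$ are local coordinates on the fibre. For $s\in(\lambda\mathbb Z)^f$, let $k_s\in\mathcal K$ be a nearest integer vector to $\sum s_iA_i$.

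Restrict to the slice on which these coordinates differ from their values at $P$ by $i\vartheta$, with $\vartheta\in\mathbb R^f$ small. There $y^{k_s}$ is a nonzero constant times $e^{is\cdot\vartheta}g_s(\vartheta)$. The functions $g_s$ are uniformly bounded in $C^{f+1}$ and uniformly bounded away from zero.

Form the Gram matrix of the functions $e^{is\cdot\vartheta}g_s$ against a fixed bump function. Its diagonal is bounded below. By integration by parts, its other entries are $O(|s-s'|^{-f-1})$. For large $\lambda$ it is diagonally dominant.

So the $y^{k_s}$ are linearly independent on this fibre, and any finitely many of them are independent on nearby fibres. They are therefore independent over the subfield $\mathbb Q(u)$ of $\mathbb Q(V)$. Thus the $\mathbb Q(u)$-span $E_R$ of $\{y^k:k\in\mathcal K,\ |k|\le R\}$ has dimension at least $cR^f$ for some $c>0$.

Put $M=2N+1$. The spaces $y_i^{jM}E_R$, for $0\le j\le R/M$, lie in the span of the monomials with $|k|\le2R$. That span has dimension $O(R^f)$, so for large $R$ their sum is not direct. This gives a relation
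$$\textstyle\sum_j g_{ij}\,y_i^{jM}=0\quad\text{on }V,$$
where the $g_{ij}$ are $\mathbb Z[u]$-combinations of monomials with exponents in $\mathcal K$, not all zero on $V$. Membership in $\mathcal K$ is decidable, so a search finds such relations. Let $g$ be the product of those $g_{ij}$ that are nonzero on $V$.

Let $(u',y')$ be as in the statement. At every place, the vector $(\log|y'_i|)_i$ lies in $L\cap\mathbb R^N\subseteq\Lambda$. By the definition of $\mathcal K$, the projective point $(g_{ij}(u',y'))_j$ has height at most $2h(y')+C'\log(2+|u'|)$, with $C'$ computable. The height of a root of a polynomial exceeds the height of its coefficient vector by at most $\log2$. Hence
$$Mh(y'_i)\le2h(y')+C'\log(2+|u'|)+\log2 .$$
Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.* *Step 1: regular tuples.* Call $u\in\mathbb C^N$ *regular* if it is a nonsingular zero of $N$ elements of $\mathbb Q[u,e^{\pm u}]$.

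By model completeness, a definable real is the common first coordinate of the real zeros of some element of $\mathbb Z[u,e^u,\sin u,\cos u]$. This ring is Noetherian and closed under differentiation. By [29, Thm. 5.1], one of those zeros is a nonsingular zero of a square system from the ring. Adding $i$ and the $iu_j$ as unknowns makes it regular.

So a search finds a regular tuple that contains the given reals. If it has a linear relation, substitute $u=Bu'$ for an integer matrix $B$ of size $N\times(N-1)$ and full rank. Then $u'$ is regular. It therefore suffices to decide whether a regular tuple is dependent, since repeating this computes a basis of its span.

Let $u$ be regular, and put $y=e^u$ and $P=(u,y)$. Let $V$ be the $\mathbb Q$-irreducible component through $P$ of the variety of its equations. Then $V$ has dimension $N$ and is transversal at $P$.

If $u$ is independent, Schanuel's conjecture makes $P$ generic in $V$. So whenever $P$ lies on a proper $\mathbb Q$-subvariety of $V$ that we have computed, we answer "dependent". We may thus assume that $P$ avoids all such subvarieties. We may also assume that no nonzero rational linear form in $u$ vanishes on $V$.

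Suppose now that $u$ is dependent. We compute a bound for the size of some relation. Testing all relations up to that bound then decides the question.

*Step 2: reduction to algebraic $y$.* Call a proper rational subspace $L\ni u$ *large* if $V\cap(L\times e^L)$ has dimension at least $\dim L$ at $P$. By Schanuel's conjecture, the smallest rational subspace containing $u$ is large. Let $L$ be a maximal large subspace. Let $W\ni P$ be a component of the intersection with $\dim W\ge\dim L$. It is defined over $\overline{\mathbb Q}$.

The variety $V\cap(L\times\mathbb T)$ has bounded degree and dimension less than $N$. Apply Lemma 6 to a component of it that contains $W$. We get $H\in\mathcal H$ and $W_1$ with
$$N>\dim W_1\ge\dim(L+\operatorname{Lie}H).$$
So $L+\operatorname{Lie}H$ is large, and $\operatorname{Lie}H\subseteq L$ by maximality.

Let $q$ be the quotient by $\operatorname{Lie}H\times H$, and denote images, or their closures, by bars. Then $q(W)\subseteq\bar L\times\{\bar y\}$, and $\bar y$ is algebraic. The fibre of $q|_W$ through $P$ has dimension at least $\dim W-\dim\bar L\ge\dim H$. By transversality, the kernel of $dq$ on $T_PV$ has dimension at most $\dim H$. Hence equality holds, and $q(W)$ is dense in $\bar L\times\{\bar y\}$.

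We may assume that $dq$ has its generic rank at $P$ and that $\bar V$ is smooth at $\bar P$. Then $V\to\bar V$ is a submersion at $P$, and $\dim\bar V=N-\dim H$. It follows that $\bar V$ is transversal at $\bar P$, and that $\bar L$ is a maximal large subspace for $\bar V$.

A relation for $\bar u$ gives one for $u$. We run the remaining computation for every $H\in\mathcal H$ whose quotient is transversal. After renaming, we may therefore assume that
$$y\text{ is algebraic},\qquad L\times\{y\}\subseteq V .$$

Let $\mathcal M=\{k\in\mathbb Z^N:y^k=1\}$, with rank $m\ge1$ and covolume $\Pi$. Let $D=[\mathbb Q(y):\mathbb Q]$. All implied constants below are computable from $V$ and $u$.

*Step 3: the height.* The lattice $\mathcal M$ has a basis of size $O(\Pi)$. The linear relations of $u$ form the kernel of the map $\mathcal M\to\mathbb Z$ given by $k\mapsto k\cdot u/2\pi i$. They thus have a basis of size $O(\Pi^2)$, and it suffices to bound $\Pi$.

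The smallest rational subspace $L_0\ni u$ has an integer basis of size $(2\Pi)^{O(1)}$. We may assume that Lemma 7 applies and that $g(P)\ne0$. The polynomial $g(\cdot,y)$ has bounded degree and does not vanish identically on $L_0$. So it is nonzero at an integer point $u'\in L_0$ of size $(2\Pi)^{O(1)}$. We have $(u',y)\in V$ and $L\cap\mathbb R^N\subseteq\Lambda$, so
$$h(y)\ll\log2\Pi.\tag{2}$$

*Step 4: the degree.* The variety $Y=\{y':L\times\{y'\}\subseteq V\}$ is defined over $\mathbb Q$ by equations of bounded degree. Let $k_1,\dots,k_m$ realize the successive minima of $\mathcal M$. We claim that $y$ is isolated in
$$Y\cap\{y'^{k_1}=\dots=y'^{k_{m-1}}=1\}.$$

Otherwise this set contains an irreducible curve $Z\ni y$. Every monomial with exponent in the rational span of $k_1,\dots,k_{m-1}$ is constant on $Z$. That span meets $L^\perp$ in a subspace of codimension at most one in $L^\perp$. So $Z\subseteq e^{L'}$ for a rational $L'\supset L$ of dimension $\dim L+1$.

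Now $L\times Z\subseteq V\cap(L'\times e^{L'})$ contains $P$ and has dimension $\dim L'$. This dimension is less than $N$, because $L\times Z\subseteq V\cap(L\times\mathbb T)$. So $L'$ is large, which contradicts maximality.

The conjugates of $y$ are isolated as well. The theorems of Bézout and Minkowski give
$$D\ll|k_1|\cdots|k_{m-1}|\ll\Pi^{1-1/N}.\tag{3}$$

*Step 5: conclusion.* Let $\ell$ be the index of $\mathcal M$ in its saturation. Then $\mathbb Q(y)$ contains a primitive $\ell$-th root of unity. The orthogonal projection of $\mathbb Z^N$ to $\mathcal M^\perp$ has covolume $\ell/\Pi$. Also, $h(y^k)$ is at most $h(y)$ times the length of the projection of $k$.

Minkowski's second theorem gives multiplicatively independent monomials $z_1,\dots,z_{N-m}$ in $y$ with
$$\textstyle\prod_ih(z_i)\ll(1+h(y))^N\,\ell/\Pi .$$
Their field has degree at most $D/\varphi(\ell)$ over $\mathbb Q^{\rm ab}$, where $\varphi$ is Euler's function. Apply (F5) with $\varepsilon=1/N$, and use $\ell\ll\varphi(\ell)^{1+\varepsilon}$. This gives
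$$\Pi\ll(1+h(y))^ND^{1+1/N}.$$
The same bound holds when $m=N$, since then $\Pi=\ell$.

With (2) and (3) we obtain $\Pi^{1/N^2}\ll(\log2\Pi)^N$. This is a computable bound for $\Pi$. ∎
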